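# Metric regularity relative to a cone for directionally differentiable square systems: solution counts, critical values and folds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inclusions $y\in F(x)$, $y\in\mathbb R^n$, whose graph has a local bi-Lipschitz parametrization by $\mathbb R^n$ with a directionally differentiable $y$-component. For these systems, metric regularity relative to one nonzero cone, however narrow, has three local consequences. The solutions are finite in number, and their generic number is nondecreasing in each direction of the cone. The right-hand sides at which ordinary metric regularity fails form exactly a finite union of Lipschitz hypersurfaces. Outside a closed set of dimension at most $n-2$, every point of the graph is strongly regular or a fold. The first two conclusions persist, for a smaller cone, under all sufficiently small Lipschitz perturbations. The proofs rest on a characterization of regularity relative to a cone, for directionally differentiable Lipschitz maps of $\mathbb R^n$, by a one-sided form of Piola's identity.

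**Keywords** Directional metric regularity · Generalized equation · Coherent orientation · Sard theorem · Strong regularity · Fold

**Mathematics Subject Classification** 49J53 · 49J52 · 90C31 · 30C65

## 1 Introduction and preliminaries

Complementarity problems, variational inequalities and optimality systems can all be written as

$$y\in F(x),\tag{1.1}$$

where $F:X\rightrightarrows\mathbb R^n$ is a multifunction on a metric space. Metric regularity guarantees that a solution can be followed, at a linear rate, under every small change of $y$. When it fails, one may still be able to follow solutions in some directions. This idea is due to Arutyunov and Izmailov [2] and Arutyunov, Avakov and Izmailov [1]. It was developed by Ioffe [14] and Huynh and Théra [12], and extended from directions to cones by Huynh, Nguyen and Théra [11].

These works give criteria for the property and prove its stability. We ask what it says about the solution map. How many solutions are there, can they merge, and how often does ordinary regularity fail? We answer these questions for directionally differentiable systems with as many unknowns as equations.

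**Notation**

The Euclidean norm is $|\cdot|$. Open and closed balls are $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$. For a compact set $A$, we put $A^r:=\{x:d(x,A)\le r\}$. For a cone $C\subset\mathbb R^n$ and $\delta>0$, we put $C(\delta):=\{v:d(v,C)\le\delta|v|\}$.

**Definition 1.1** ([11]) The multifunction $F$ is *metrically regular relative to $C$* at $(\bar x,\bar y)\in\operatorname{gph}F$, with modulus $\tau$, if there are $\delta,\varepsilon>0$ such that

$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))$$

for all $x\in\mathbb B(\bar x,\varepsilon)$ and $y\in\mathbb B(\bar y,\varepsilon)$ satisfying $y\in F(x)+C(\delta)$ and $d(y,F(x))<\varepsilon$.

Ordinary metric regularity is the case $C=\mathbb R^n$. A point $(x,y)$ of the graph at which it fails is *critical*, and $y$ is then a *critical value*. The point is *strongly regular* if $F^{-1}$ has a single-valued Lipschitz localization there [6].

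**Definition 1.2** We call $F$ a *square system* at $(\bar x,\bar y)$ if a relatively open neighborhood of $(\bar x,\bar y)$ in $\operatorname{gph}F$ is the image of an open subset of $\mathbb R^n$ under a bi-Lipschitz map $(p,f)$ whose component $f$ is directionally differentiable.

This is a variant of Rockafellar's Lipschitzian manifolds [20]. It covers every locally Lipschitz, directionally differentiable map $h:\mathbb R^n\to\mathbb R^n$. It also covers $h+N_D$, where $N_D$ is the normal cone to a closed convex set whose projection $\Pi$ is directionally differentiable. In that case $p=\Pi$, and $f=h\circ\Pi+I-\Pi$ is Robinson's normal map [19]. Thus the KKT systems of nonlinear, second-order cone and semidefinite programs with $C^2$ data are square systems.

The simplest example of interest is $F(x)=-x+N_{\mathbb R_+}(x)$, for which $f(u)=-|u|$. It is regular relative to $\mathbb R_-$, and two solutions appear as $y$ decreases through $0$.

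Our main result, Theorem 5.1, shows that this example is typical. If a square system is regular relative to a cone containing a vector $e\ne0$, then the following hold locally.

- Distinct solutions can be continued to *distinct* solutions, at a linear rate, under almost every change of $y$ in a circular cone around $e$.
- The critical values form exactly a finite union of Lipschitz hypersurfaces. Crossing one of them in the direction $e$ raises the generic number of solutions by two.
- Outside a closed set of dimension at most $n-2$, every point of the graph is strongly regular or is a fold, like $u\mapsto|u|$.

The key step is Theorem 4.1. It says that a directionally differentiable Lipschitz map $f$ covers an open convex cone $K$ at a linear rate if and only if $Df^{-1}$ obeys the corresponding bound and

$$\operatorname{div}\big(|\det Df|\,Df^{-1}c\big)\ge0\qquad(c\in K)\tag{1.2}$$

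in the sense of distributions. For such maps, this also gives the exact modulus of regularity and a sharp bound on the number of solutions.

The closest earlier results concern $K=\mathbb R^n$. Fusek [9] proved that metrically regular, directionally differentiable Lipschitz maps of $\mathbb R^n$ have isolated zeros. By the theorem of Černavskii and Väisälä [4, 22], which we use as a tool, their Jacobians have locally constant sign. Conversely, Lipschitz maps whose Jacobian is bounded below by a positive constant are the maps of bounded length distortion of Martio and Väisälä [17]. They are regular and have locally bounded multiplicity; see also [16, 18]. For piecewise affine maps, the sign condition is known as coherent orientation [19, 21]. Under regularity relative to a cone the sign does change, and (1.2) is the condition that replaces it.

For piecewise affine maps, much of our description can be read off from the faces. For stratifiable multifunctions, Ioffe [13] proved a Sard theorem. Here no stratification is available, and the points of nondifferentiability may be dense. Without regularity relative to a cone, every point of a square system can be critical (Remark 5.2).

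Section 2 collects the tools. Section 3 derives the consequences of (1.2) for arbitrary Lipschitz maps. Section 4 proves (1.2) and the normal form under directional differentiability. Section 5 returns to (1.1) and treats perturbations.

## 2 Basic definitions and tools

In Sections 2–4, $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R^n$ is $L$-Lipschitz, and $J:=\det Df$. We write $N(y,A):=\#(A\cap f^{-1}(y))$.

We fix $\tau>0$ and a nonempty open convex cone $K$, possibly $\mathbb R^n$. We also fix a unit vector $e$ and $\rho\in(0,1)$ with $\bar{\mathbb B}(e,\rho)\subset K$, and set

$$\omega:=\frac{\operatorname{vol}(K\cap\mathbb B(0,1))}{\operatorname{vol}\mathbb B(0,1)},\qquad\kappa:=\frac{2\tau}{\rho},\qquad\Lambda:=\frac{(L\tau)^n}{\omega}.$$

A matrix $A$ is *admissible* if it is invertible and $|A^{-1}c|\le\tau|c|$ for all $c\in K$. In that case $\|A^{-1}\|\le\kappa$, because $2\rho v=(e+\rho v)-(e-\rho v)$ for every unit vector $v$.

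A *test function* is a nonnegative Lipschitz function with compact support in $\Omega$. For a test function $\psi$ and $c\in\mathbb R^n$, put

$$\mu_c(\psi):=-\int_\Omega\operatorname{sgn}J\,\langle(\operatorname{adj}Df)c,\nabla\psi\rangle\,dx.$$

The vector field in this integral is bounded, and equals $|J|Df^{-1}c$ wherever $J\neq0$.

**Definition 2.1** (i) The map $f$ is *$(K,\tau)$-covering* on $\Omega$ if

$$f(x)+c\in f\big(\bar{\mathbb B}(x,\tau|c|)\big)\quad\text{whenever }c\in K\text{ and }\bar{\mathbb B}(x,\tau|c|)\subset\Omega.$$

(ii) It is *$(K,\tau)$-oriented* on $\Omega$ if $Df$ is admissible almost everywhere and $\mu_c(\psi)\ge0$ for all $c\in K$ and all test functions $\psi$.

Both properties pass to open subsets and are invariant under the rescalings $f\mapsto r^{-1}f(a+r\,\cdot)$. The first passes to locally uniform limits, by compactness of closed balls. The second is local, by partitions of unity.

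We use four classical facts. The first three can be found in [7, 8].

**(T1) Area formula.** For Borel $\varphi\ge0$, one has $\int\varphi|J|\,dx=\int\sum_{f(x)=y}\varphi(x)\,dy$. Images of null sets are null. If $J\ne0$ almost everywhere, so are preimages of null sets.

**(T2) Piola's identity.** One has $\int\langle(\operatorname{adj}Df)c,\nabla\psi\rangle\,dx=0$ for every test function $\psi$. Hence $\mu_c$ vanishes on any open set where $\operatorname{sgn}J$ is almost everywhere constant.

**(T3) Degree.** Call $(U,V)$ a *proper pair* if $U\subset\Omega$ is open, $V$ is open and convex, and $f:U\to V$ is proper. The degree of this map equals $\sum_{x\in U\cap f^{-1}(y)}\operatorname{sgn}J(x)$ for each $y\in V$ such that $f$ is differentiable with $J\ne0$ at every point of $U\cap f^{-1}(y)$.

**(T4) Černavskii–Väisälä theorem** [4, 22]. A continuous open map with discrete fibers, from a connected open subset of $\mathbb R^n$ into $\mathbb R^n$, is sense-preserving or sense-reversing. In particular, its Jacobian does not take both signs.

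Let $\mathcal G$ be the set of positively homogeneous, $L$-Lipschitz, $(K,\tau)$-covering maps on $\mathbb R^n$. It is compact for uniform convergence on the unit ball.

**Lemma 2.1** *Let $f$ be $(K,\tau)$-covering. Then $f'(x;\cdot)\in\mathcal G$ wherever $f$ is directionally differentiable, and $Df(x)$ is admissible wherever it exists. Moreover,*

$$|g(u)|\ge|u|/\kappa\qquad(g\in\mathcal G,\ u\in\mathbb R^n).\tag{2.1}$$

*Proof.* Since $f$ is Lipschitz, the maps $t^{-1}(f(x+t\,\cdot)-f(x))$ converge to $f'(x;\cdot)$ locally uniformly. This gives the first assertion. The range of a linear covering map contains the open set $K$, so the map is invertible, and then admissible.

Apply this to $g\in\mathcal G$. At each point $u$ of differentiability, $g(u)=Dg(u)u$ and $\|Dg(u)^{-1}\|\le\kappa$. These points are dense, so (2.1) follows. □

**Lemma 2.2** *Let $P\subset\mathbb R^n$ be nonempty and $Q:=P+K$. Then $Q$ is open, $P\subset\operatorname{cl}Q$, and $\operatorname{cl}Q+K\subset Q$. If $Q\ne\mathbb R^n$, then*

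$$Q=\{w+te:\ w\perp e,\ t>\gamma(w)\}$$

*for a $\rho^{-1}$-Lipschitz function $\gamma$.*

*Proof.* The first assertions hold because $K$ is an open convex cone. If $w+te\in Q$, then $w'+(t+|w'-w|/\rho)e\in Q$ for every $w'\perp e$. Hence $\gamma(w):=\inf\{t:w+te\in Q\}$ is either identically $-\infty$, or finite and $\rho^{-1}$-Lipschitz. □

When $Q\ne\mathbb R^n$, we call $\Gamma=\partial Q$ a *$K$-graph*. We write $\Gamma^+:=\operatorname{cl}Q$ for the set of points on or above it.

## 3 Solution counts and critical values of oriented maps

In this section $f$ is $(K,\tau)$-oriented on $\Omega$. It need not be directionally differentiable. The first lemma pushes test functions forward under $f$, a device familiar from the theory of quasiregular maps [10].

**Lemma 3.1** *Let $A$ be compact, $c\in K$, and $A^{\tau|c|}\subset\Omega$. Then*

$$N(y,A)\le N(y+c,A^{\tau|c|})\quad\text{for almost every }y.$$

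*Proof.* Take $0\le\chi\in C_c^\infty(\mathbb R^n)$ and a small $\varepsilon>0$. Let $\beta$ be smooth and nonincreasing, with $\beta=1$ on $(-\infty,0]$ and $\beta=0$ on $[\varepsilon,\infty)$. For $t\in[0,1]$, consider the test function

$$\psi_t(x):=\beta\big(d(x,A)-t\tau|c|\big)\,\chi\big(f(x)-tc\big).$$

By admissibility, almost everywhere,

$$\partial_t\psi_t+\langle Df^{-1}c,\nabla\psi_t\rangle=-\beta'\chi\cdot\big(\tau|c|-\langle Df^{-1}c,\nabla d(\cdot,A)\rangle\big)\ge0.$$

Thus $\frac d{dt}\int|J|\psi_t\ge\mu_c(\psi_t)\ge0$. Compare $t=0$ with $t=1$, let $\varepsilon\downarrow0$, and use (T1). This gives

$$\int\chi(y)N(y,A)\,dy\le\int\chi(y)N(y+c,A^{\tau|c|})\,dy.$$

Since $\chi$ is arbitrary, the lemma follows. □

**Theorem 3.1** *Let $f$ be $(K,\tau)$-oriented on $\Omega$.*

*(i) The map $f$ is $(K,\tau)$-covering on $\Omega$.*

*(ii) If $\mathbb B(a,R)\subset\Omega$ and $0<r<R$, then for every $y$,*

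$$N(y,\bar{\mathbb B}(a,r))\le\Lambda\Big(\frac R{R-r}\Big)^n.$$

*(iii) Let $x_1,\dots,x_k$ be distinct solutions of $f(x)=y$, and let $c\in K$ satisfy $\bar{\mathbb B}(x_i,\tau|c|)\subset\Omega$ for all $i$. Suppose that $f$ is locally injective at every solution of $f(x)=y+c$ in these balls. Then there are distinct points $x_i'\in\bar{\mathbb B}(x_i,\tau|c|)$ with $f(x_i')=y+c$.*

*Proof.* (i). Let $\bar{\mathbb B}(x,\tau|c|)\subset\Omega$ and $A=\bar{\mathbb B}(x,\varepsilon)$, with $\varepsilon$ small. By (T1), $f(A)$ has positive measure. Lemma 3.1 therefore gives $y\in f(A)$ with $y+c\in f(A^{\tau|c|})$. Now let $\varepsilon\downarrow0$.

For the other two assertions we need the following.

*Claim.* Let $A\subset f^{-1}(y)$ be finite and $\varepsilon>0$. For almost every $c\in K$ with $A^{\tau|c|+2\varepsilon}\subset\Omega$,

$$N(y+c,A^{\tau|c|+2\varepsilon})\ge\#A.\tag{3.1}$$

*Proof of the claim.* We may assume that the closed $\varepsilon$-balls around the points of $A$ are disjoint and lie in $\Omega$. By (i), $N(y+c',A^\varepsilon)\ge\#A$ whenever $c'\in K$ and $\tau|c'|<\varepsilon$.

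Fix a countable dense subset of $K$. Each $c\in K$ can be written as $c'+c''$, with $c'$ as above and $c''$ in that subset. Indeed, the eligible vectors $c''$ form an open set containing $(1-t)c$ for small $t>0$. Apply Lemma 3.1 to $A^\varepsilon$ and $c''$, at the value $y+c-c''$. This gives (3.1) for all $c$ outside a countable union of null sets, and proves the claim.

(ii). Let $A\subset f^{-1}(y)\cap\bar{\mathbb B}(a,r)$ be finite. By the claim, $N(y+c,\mathbb B(a,R))\ge\#A$ for almost every $c\in K$ with $\tau|c|<R-r$. Integrating and using (T1), we get

$$\#A\cdot\omega\Big(\frac{R-r}\tau\Big)^n\le L^nR^n.$$

(iii). Let $A\subset\{x_1,\dots,x_k\}$. Choose $c_j\to c$ and $\varepsilon_j\downarrow0$ satisfying (3.1). Along a subsequence, $\#A$ distinct solutions of $f(x)=y+c_j$ converge to solutions of $f(x)=y+c$ in $A^{\tau|c|}$. By local injectivity, the limits are distinct. Hence $N(y+c,A^{\tau|c|})\ge\#A$ for every such $A$, and Hall's marriage theorem gives the points $x_i'$. □

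**Theorem 3.2** *Let $f$ be $(K,\tau)$-oriented, and let $(U,V)$ be a proper pair with $N(\cdot,U)\le M<\infty$ on $V$. Then there are integers $m_0,q\ge0$ with $m_0+2q\le M$, and $K$-graphs $\Gamma_1,\dots,\Gamma_q$, not necessarily distinct, with the following properties.*

*(i) For every $y\in V$,*

$$N(y,U)\le m(y):=m_0+2\,\#\{j:y\in\Gamma_j^+\},\tag{3.2}$$

*with equality almost everywhere. The function $m$ is nondecreasing along $K$.*

*(ii) The set of critical values of $f|_U$ is exactly $V\cap(\Gamma_1\cup\dots\cup\Gamma_q)$.*

*Proof.* (i). Write $N=N(\cdot,U)$. For $0\le\chi\in C_c^\infty(V)$, the function $\chi\circ f$, extended by zero outside $U$, is a test function. By (T1),

$$\mu_c(\chi\circ f)=-\int_VN\,\partial_c\chi\,dy.\tag{3.3}$$

Hence $\partial_cN\ge0$ in distributions for $c\in K$. Mollifying and using the convexity of $V$, we get $N(y)\le N(y')$ for all Lebesgue points $y,y'\in V$ with $y'-y\in K$.

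Define

$$m(y):=\operatorname*{ess\,inf}_{V\cap(y+K)}N.$$

This function is nondecreasing along $K$. It equals $N$ at Lebesgue points, since $K$ has positive density at $0$.

Let $y\in V$ be arbitrary. By Theorem 3.1(i), $N\ge N(y)$ at all points of $y+K$ near $y$. Every Lebesgue point of $V\cap(y+K)$ lies in $y''+K$ for some Lebesgue point $y''$ among those nearby points. Hence $N(y)\le m(y)$.

By (T3), all values of $m$ have the parity of the degree. Let $m_0$ and $m_0+2q$ be the least and the greatest of them. For $1\le j\le q$, set

$$P_j:=\{y\in V:m(y)\ge m_0+2j\},\qquad Q_j:=P_j+K.$$

Monotonicity gives $V\cap Q_j\subset P_j$. If $y\in V\cap\operatorname{cl}Q_j$, then $V\cap(y+K)\subset P_j$, and so $y\in P_j$. Thus $P_j=V\cap\operatorname{cl}Q_j$. Since $P_j\ne V$, the set $\Gamma_j:=\partial Q_j$ is a $K$-graph, and $m$ has the form (3.2).

(ii). Suppose that $y$ lies on no $\Gamma_j$. Then $m$ is constant on a ball $W\subset V$ around $y$, so (3.3) vanishes for $\chi$ supported in $W$. Every test function $\psi$ supported in $U\cap f^{-1}(W)$ is dominated by such a function $\chi\circ f$. Therefore $\mu_c(\psi)=0$ for $c\in K$, and by linearity for all $c$. So $f$ is $(\mathbb R^n,\kappa)$-oriented on $U\cap f^{-1}(W)$. By Theorem 3.1(i), it is metrically regular there.

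Conversely, suppose that $f$ is metrically regular at each of the finitely many points of $U\cap f^{-1}(y)$. Near these points $f$ is open and has discrete fibers, so $\mu_c$ vanishes there by (T4) and (T2). By properness and (3.3), $N$ is almost everywhere constant near $y$. This is impossible if $y\in\Gamma_j$, because then $y+K$ lies in $\Gamma_j^+$ while $y-K$ misses it. □

The next lemma says that an oriented map close to a homeomorphism cannot fold, even on a very small scale. The reason is that the additional solutions would persist up to a large scale.

**Lemma 3.2** *There are $\eta_0,\theta>0$, depending only on $n,L,\tau,K,\rho$, with the following property. Let $f$ be $(K,\tau)$-oriented on $\mathbb B(a,r)$. Let $g$ be an $L$-Lipschitz homeomorphism of $\mathbb R^n$ with $\kappa$-Lipschitz inverse, and suppose that $|f-g|\le\eta_0r$ on $\mathbb B(a,r)$. Then, on $\mathbb B(a,\theta r)$, the map $f$ is injective and strongly regular, and $\operatorname{sgn}J=\deg g$ almost everywhere.*

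*Proof.* We may assume that $a=g(a)=0$ and $r=1$. Note that $L\kappa\ge1$. Fix an integer $M>2^n\Lambda$ and put

$$b:=\frac1{4\kappa},\qquad s:=\frac b{4M+4},\qquad\theta:=\frac{\rho s}{2L},\qquad\eta_0:=\frac\theta{2\kappa}.$$

Then $\eta_0\le\rho s/4$. Let $V=\mathbb B(0,b)$ and $U=\mathbb B(0,\frac12)\cap f^{-1}(V)$. Since $|g|\ge2b$ on the sphere of radius $\frac12$, the pair $(U,V)$ is proper and has degree $\deg g=\pm1$. By Theorem 3.1(ii), the function $m$ of Theorem 3.2 takes its values in $\{0,\dots,M-1\}$.

By monotonicity, $m$ takes the same value at two consecutive points of the list $2jse$, $1\le j\le M+1$. If $w$ is their midpoint, then $m$ is constant on $W:=\mathbb B(w,\rho s)$.

The ball $B':=\mathbb B(g^{-1}(w),\theta)$ lies in $U\cap f^{-1}(W)$. Hence $f$ is metrically regular on $B'$, as shown in the proof of Theorem 3.2(ii). By (T4), $J$ has only one sign there.

If $x\in U$ and $|f(x)-w|<\eta_0$, then $|x-g^{-1}(w)|<2\kappa\eta_0=\theta$, so $x\in B'$. By (T3), $N(\cdot,U)=1$ almost everywhere near $w$. Thus $m(w)=1$.

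Since $\mathbb B(0,\rho s)\subset w-K$, we obtain $N(\cdot,U)\le1$ on $\mathbb B(0,\rho s)$. This ball contains $f(\mathbb B(0,\theta))$. So $f$ is injective on $\mathbb B(0,\theta)$, and (T3) gives the sign of $J$. By (T2) and Theorem 3.1(i), $f$ is also $(\mathbb R^n,\kappa)$-covering there, and hence strongly regular. □

**Remark 3.1** Taking $g$ affine shows that an oriented map is strongly regular wherever it has an admissible derivative. So, for a proper pair $(U,V)$, the values all of whose preimages in $U$ are strongly regular form an open subset of $V$ of full measure.

## 4 Characterization of regularity relative to a cone

We now assume that $f$ is directionally differentiable at every point of $\Omega$.

Let $\mathcal G_0$ consist of those $g\in\mathcal G$ that are linear on each side of some hyperplane through $0$. By Lemma 2.1, both linear pieces are admissible. There are therefore two possibilities:

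- $g$ is a homeomorphism with $\kappa$-Lipschitz inverse;
- $g$ is a *linear fold*, that is, it maps both sides onto one half-space $\{y:\langle\nu,y\rangle\ge0\}$, where $|\nu|=1$.

The following lemma takes the place of a stratification. Its use of secant directions follows a standard method for estimating singular sets, as in [23].

**Lemma 4.1** *Let $f$ be directionally differentiable and $(K,\tau)$-covering. Let $Z\subset\Omega$ be nonempty and relatively closed, and let $\eta>0$. Then there is an open ball $B\subset\Omega$, centered at a point of $Z$, for which one of the following holds.*

*(a) $n\ge2$, and $Z\cap B$ is a Lipschitz image of a bounded subset of $\mathbb R^{n-2}$.*

*(b) There is $g\in\mathcal G_0$ such that*

$$|f(x)-f(z)-g(x-z)|\le\eta|x-z|\qquad(z\in Z\cap B,\ x\in B).\tag{4.1}$$

*Proof.* Call a list of unit vectors *separated* if each is at distance at least $\frac12$ from the span of its predecessors. There is $\varepsilon\in(0,\eta/2)$ with the following property. If $g\in\mathcal G$ satisfies

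$$|g(u+v)-g(u)-g(v)|\le2\varepsilon(|u|+1)\qquad(|u|\le1/\varepsilon)\tag{4.2}$$

for all $v$ in a separated list of length $n-1$, then $g$ is within $\eta/2$ of $\mathcal G_0$.

Otherwise, compactness would give $g\in\mathcal G\setminus\mathcal G_0$ and independent vectors $v_1,\dots,v_{n-1}$ with $g(u+v_i)=g(u)+g(v_i)$ for all $u$. By homogeneity, $g(u+tv_i)=g(u)+tg(v_i)$ for $t>0$, and then for all real $t$. So $g$ would be linear on each side of the span of the $v_i$, a contradiction.

Let $(g_j)$ be dense in $\mathcal G$. Let $Z_{jk}$ be the set of $z\in Z$ such that $\mathbb B(z,1/k)\subset\Omega$ and

$$|f(z+u)-f(z)-g_j(u)|\le\varepsilon|u|\qquad(|u|<1/k).\tag{4.3}$$

These sets are closed, and they cover $Z$ by Lemma 2.1. By Baire's theorem, $Z\cap B\subset Z_{jk}$ for some $j,k$ and some ball $B$ centered in $Z$. Shrink $B$ so that $(1+1/\varepsilon)\operatorname{diam}B<1/k$.

Let $z$ and $z'=z+tv$ be points of $Z\cap B$, with $t>0$ and $|v|=1$. Apply (4.3) to the three increments from $z$ to $z'$, from $z'$ to $z'+tu$, and from $z$ to $z'+tu$. This shows that $g_j$ satisfies (4.2) for every secant direction $v$ of $Z\cap B$.

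If there is a separated list of $n-1$ secant directions, then (b) follows. This includes the case $n=1$. Otherwise, a maximal separated list spans a subspace $H$ of dimension at most $n-2$, and every secant direction is within $\frac12$ of $H$. The orthogonal projection onto $H$ is then bi-Lipschitz on $Z\cap B$, which gives (a). □

If the map $g$ in (4.1) is a linear fold and $\eta\kappa<1$, then

$$f(z)-t\nu\notin f(B)\qquad(z\in Z\cap B,\ t>0).\tag{4.4}$$

Indeed, if $f(z+u)=f(z)-t\nu$ with $z+u\in B$, then $u\neq0$, and

$$\eta|u|\ge|g(u)+t\nu|\ge|g(u)|\ge|u|/\kappa.$$

**Theorem 4.1** *A directionally differentiable Lipschitz map $f:\Omega\to\mathbb R^n$ is $(K,\tau)$-covering if and only if it is $(K,\tau)$-oriented.*

*Proof.* Sufficiency is Theorem 3.1(i). Suppose that $f$ is $(K,\tau)$-covering. By Lemma 2.1, $Df$ is admissible almost everywhere. Let $\Omega\setminus Z$ be the largest open set on which $f$ is $(K,\tau)$-oriented, and assume that $Z\ne\emptyset$.

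Apply Lemma 4.1 with $\eta=\min\{\eta_0/2,1/(4\kappa)\}$, and let $B=\mathbb B(z_0,R)$ be the resulting ball. We show that $f$ is oriented near $z_0$, which contradicts $z_0\in Z$.

*Case 1. Alternative (a) holds.* The $2s$-neighborhood of $Z\cap B$ has volume $O(s^2)$. The cutoff

$$\zeta_s:=\min\big\{1,\ (d(\cdot,Z\cap B)/s-1)_+\big\}$$

vanishes near $Z\cap B$. As $s\downarrow0$, it tends to $1$ almost everywhere, and $\int|\nabla\zeta_s|=O(s)$. Hence $\mu_c(\psi)=\lim_{s\downarrow0}\mu_c(\zeta_s\psi)\ge0$ for every $c\in K$ and every test function $\psi$ supported in $B$.

*Case 2. Alternative (b) holds and $g$ is a homeomorphism.* Let $x\in\mathbb B(z_0,R/2)\setminus Z$. Choose a nearest point $z\in Z$ and put $r=|x-z|$. Then $z\in B$ and $\mathbb B(x,r)\subset B\setminus Z$. On this ball, $f$ is oriented and differs from $f(z)+g(\cdot-z)$ by at most $2\eta r$. By Lemma 3.2, $\operatorname{sgn}J=\deg g$ almost everywhere near $x$.

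If $f$ is differentiable at $z\in Z\cap B$, then $|Df(z)u-g(u)|\le\eta|u|<|g(u)|$ for $u\ne0$. Homotopy invariance of the degree gives $\operatorname{sgn}J(z)=\deg g$ again. Thus $\operatorname{sgn}J$ is almost everywhere constant near $z_0$, and (T2) applies.

*Case 3. Alternative (b) holds and $g$ is a linear fold.* Take $B'=\mathbb B(z_0,R')$ with $(1+3L\tau)R'<R$, and put $Q:=f(B')+K$. We claim that

$$f(Z\cap B')\cap Q=\emptyset.\tag{4.5}$$

Suppose that $f(z)=f(x)+c$ with $z\in Z\cap B'$, $x\in B'$ and $c\in K$. For small $t>0$, the vector $c-t\nu$ lies in $K$ and has norm at most $3LR'$. The covering property then puts $f(z)-t\nu$ in $f(B)$, contrary to (4.4). This proves (4.5).

By Lemma 2.2, $f(B')\subset\operatorname{cl}Q$ and $\partial Q$ is null. By (T1), $f(x)\in Q$ for almost every $x\in B'$.

Let $\chi_s$ be the convolution of the indicator function of $Q+se$ with a mollifier supported in $\bar{\mathbb B}(0,\rho s)$. Its support lies in $Q$. Moreover $\partial_c\chi_s\ge0$ for $c\in K$, and $\chi_s\to1$ on $Q$ as $s\downarrow0$.

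Let $\psi$ be a test function supported in $B'$. By (4.5), the support of $\psi\,\chi_s(f)$ misses $Z$. Therefore, for $c\in K$,

$$0\le\mu_c(\psi\,\chi_s(f))=-\int|J|\,\chi_s(f)\,\langle Df^{-1}c,\nabla\psi\rangle-\int|J|\,\psi\,(\partial_c\chi_s)(f).$$

The last integral is nonnegative, and the first term on the right tends to $\mu_c(\psi)$. Hence $\mu_c(\psi)\ge0$. □

We call $x$ a *fold point* of $f$ if there are bi-Lipschitz local coordinates, centered at $x$ and $f(x)$, in which $f$ becomes

$$(u_1,\dots,u_n)\mapsto(u_1,\dots,u_{n-1},|u_n|).$$

**Theorem 4.2** *Let $f$ be Lipschitz, directionally differentiable and $(K,\tau)$-covering. Let $E$ be the set of points that are neither strongly regular nor fold points. Then $E$ is closed in $\Omega$ and is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-2}$. It is empty if $n=1$.*

*Proof.* The complement of $E$ is clearly open. Remove from $E$ all its relatively open subsets that admit a cover as in the statement, and call the remainder $Z$. (For $n=1$, take $Z=E$.) By the Lindelöf property, $E\setminus Z$ admits such a cover, so it suffices to show that $Z$ is empty.

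Suppose not. Apply Lemma 4.1 with $\eta$ so small that

$$4\kappa\eta\le1,\qquad2\kappa\eta\le\eta_0\rho/L,\qquad5\kappa^2\eta<\theta\rho/L.$$

Alternative (a) contradicts the definition of $Z$, so (4.1) holds. We may assume that $B$ is centered at $0$ and that $f(0)=0$. By Theorem 4.1, $f$ is oriented.

If $g$ is a homeomorphism, Lemma 3.2 shows that $0$ is strongly regular, a contradiction. So $g$ is a linear fold, with pieces $A_+$ and $A_-$. We show that $0$ is a fold point, which is again a contradiction.

*Step 1. There are at most two solutions near $0$.* The range of $g$ contains $\bar{\mathbb B}(e,\rho)$. Hence, with $a_\pm:=A_\pm^{-1}e$, we have $g=A_\pm$ on $\mathbb B(ta_\pm,t\rho/L)$. For small $t>0$, we have $|f-A_\pm|\le2\kappa\eta t$ on that ball. By Lemma 3.2, $f$ is injective on each of the two balls $\mathbb B(ta_\pm,\theta t\rho/L)$.

By (2.1) and (4.1), $|f(x)|\ge|x|/(2\kappa)$ on $B$. If $x\in B$ and $|f(x)-te|<\kappa\eta t$, then $|x|\le4\kappa t$ and $|g(x)-te|\le5\kappa\eta t$. So $x$ is within $5\kappa^2\eta t$ of $ta_+$ or $ta_-$, and lies in one of the two balls. Thus $N(\cdot,B)\le2$ near $te$.

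Choose a proper pair $(U,V)$ of neighborhoods of $0$ with $U\subset B$. For small $t$ we have $m(te)\le2$, so $m\le2$ near $0$ by monotonicity. Shrink the pair so that $N(\cdot,U)\le2$ on $V$.

By (4.4), the points $-t\nu$ lie outside the relatively closed set $f(U)$. Hence the degree is $0$, and Theorem 3.2 holds with $m_0=0$, $q=1$ and $0\in\Gamma_1$. In particular $f(U)\subset\Gamma_1^+$.

*Step 2. Construction of the coordinates.* Take $e$ as the last coordinate vector, and flatten $\Gamma_1$ by the bi-Lipschitz shear $w+te\mapsto w+(t-\gamma(w))e$. In the new coordinates, let $D\subset V$ be a small ball around $0$. Put

$$D_+:=D\cap\{y_n>0\},\qquad U':=U\cap f^{-1}(D).$$

On $U\cap f^{-1}(D_+)$, the map $f$ is metrically regular with a uniform modulus, by the proof of Theorem 3.2(ii). By (T4), this set splits into disjoint open sets $U_+$ and $U_-$ according to the sign of $J$. By (T3), almost every point of $D_+$ has exactly one preimage in each.

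The maps $f:U_\pm\to D_+$ are therefore injective, because they are open, and surjective, because they are proper. Their inverses $\sigma_\pm$ are Lipschitz on the convex set $D_+$. They extend to $D\cap\{y_n\ge0\}$, with values in $U'$.

By covering in the direction $e$, each $x\in U'$ is a limit of points of $U_+\cup U_-$. Hence $x=\sigma_+(f(x))$ or $x=\sigma_-(f(x))$.

Suppose that $\sigma_+(y)\ne\sigma_-(y)$ for some $y\in D$ with $y_n=0$. Then $f$ is injective near $\sigma_+(y)$, and hence open there by invariance of domain. This contradicts $f_n\ge0$. So $\sigma_+=\sigma_-$ on $D\cap\{y_n=0\}$, and

$$\Phi(u):=\sigma_\pm(u_1,\dots,u_{n-1},|u_n|)\quad\text{for }\pm u_n\ge0$$

defines a Lipschitz bijection from $D$ onto $U'$.

Its inverse is $(f_1,\dots,f_{n-1},\pm f_n)$. This is Lipschitz on any ball contained in $U'$, because a segment from $U_+$ to $U_-$ in that ball meets $\{f_n=0\}$. Finally, $f\circ\Phi$ is the standard fold. □

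Let $\partial_Bf(\bar x)$ denote the set of limits of $Df(x)$ as $x\to\bar x$ through points of differentiability.

**Corollary 4.1** *Let $f$ be Lipschitz and directionally differentiable near $\bar x$, and let $C$ be any cone containing a nonzero vector. Then $f$ is metrically regular relative to $C$ at $\bar x$ if and only if both of the following hold:*

*(i) every matrix in $\partial_Bf(\bar x)$ is invertible;*

*(ii) for some $\delta>0$ and on some neighborhood of $\bar x$, one has $\mu_c\ge0$ for all $c\in C(\delta)$.*

*In that case the infimum of the moduli is*

$$\max\{|A^{-1}c|:\ A\in\partial_Bf(\bar x),\ c\in\operatorname{cl}C,\ |c|=1\}.\tag{4.6}$$

*Proof.* For $\delta\in(0,1)$ and $0\ne c\in C$, the set $K_c:=\{v:d(v,\mathbb R_+c)<\delta|v|\}$ is an open circular cone, and

$$C(\delta/2)\setminus\{0\}\subset\bigcup_cK_c\subset C(\delta).$$

So regularity with modulus $\tau$ means that, for some $\delta$ and on some ball around $\bar x$, the map $f$ is $(K_c,\tau)$-covering for all $c$. Theorem 4.1 and Lemma 2.1 then give (i) and (ii), and show that $\tau$ is at least (4.6).

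Conversely, assume (i) and (ii), and let $\tau$ exceed (4.6). After reducing $\delta$ and the ball, compactness gives $|Df^{-1}v|\le\tau|v|$ for $v\in C(\delta)$. Thus $f$ is $(K_c,\tau)$-oriented for all $c$, and hence covering. □

**Corollary 4.2** *Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, directionally differentiable and $(K,\tau)$-covering on $\mathbb R^n$. Then $f$ is proper, and each equation $f(x)=y$ has at most $\Lambda=(L\tau)^n/\omega$ solutions. The set of critical values is a union of at most $\Lambda/2$ $K$-graphs.*

*Proof.* The bound follows from Theorems 4.1 and 3.1(ii) on letting $R\to\infty$.

Suppose that $|x_k|\to\infty$ while $f(x_k)$ stays bounded. For a large fixed $t$, all the vectors $te-f(x_k)$ lie in $K$. So $f(x)=te$ has a solution within a bounded distance of each $x_k$, contrary to the bound. Thus $f$ is proper, and Theorem 3.2 applies with $U=V=\mathbb R^n$. □

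**Remark 4.1** The bound is attained in every dimension. For $f(x)=(|x_1|,\dots,|x_n|)$ and the open positive orthant, $L=\tau=1$ and $\omega=2^{-n}$, and there are $2^n$ solutions. The planar map $z\mapsto z^2/|z|$ shows that the exceptional set in Theorem 4.2 is needed. It also shows that (3.2) can be strict at a noncritical value.

## 5 Structure and stability of square systems

**Theorem 5.1** *Let $F:X\rightrightarrows\mathbb R^n$ be a square system at $(\bar x,\bar y)$. Suppose that it is metrically regular there relative to a cone containing a unit vector $e$. Then there are an open circular cone $K$ with axis $e$, an open neighborhood $O$ of $\bar x$, an open ball $V$ around $\bar y$, and $\lambda>0$ such that $S(y):=F^{-1}(y)\cap O$ has the following properties.*

*(i) $S(\bar y)=\{\bar x\}$. There are integers $m_0,q\ge0$ and $K$-graphs $\Gamma_1,\dots,\Gamma_q$ through $\bar y$, not necessarily distinct, such that*

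$$\#S(y)\le m_0+2\,\#\{j:y\in\Gamma_j^+\}\qquad(y\in V).$$

*Equality holds on the set $V_0$ of those $y\in V$ for which all solutions in $S(y)$ are strongly regular. This set is open and has full measure in $V$.*

*(ii) A point $y\in V$ is a critical value of $F|_O$ if and only if $y\in\Gamma_1\cup\dots\cup\Gamma_q$.*

*(iii) If $y\in V$ and $y'\in V_0\cap(y+K)$, there is an injection of $S(y)$ into $S(y')$ that moves no point by more than $\lambda|y'-y|$.*

*(iv) Outside a relatively closed set of Hausdorff dimension at most $n-2$, which is empty if $n=1$, each point of $\operatorname{gph}F\cap(O\times V)$ is strongly regular or corresponds to a fold point of $f$.*

*Proof.* Let $(p,f)$ be the parametrization of Definition 1.2, with $(p,f)(\bar u)=(\bar x,\bar y)$. Let $\tau_0$ and $\delta<1$ be constants from Definition 1.1, and put $K:=\{v:d(v,\mathbb R_+e)<\delta|v|\}$.

For $u$ near $\bar u$ and small $c\in K$, Definition 1.1 gives $x'\in F^{-1}(f(u)+c)$ with $d(x',p(u))\le2\tau_0|c|$. The point $(x',f(u)+c)$ equals $(p,f)(u')$ for some $u'$. Since the parametrization is bi-Lipschitz, $|u'-u|\le\tau|c|$ for a constant $\tau$. Thus $f$ is $(K,\tau)$-covering on a small ball $\Omega$ around $\bar u$. By Theorem 4.1, it is $(K,\tau)$-oriented there.

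Metric regularity is equivalent to the Aubin property of the inverse [6]. So the bi-Lipschitz property also shows that $F$ is metrically regular, or strongly regular, at $(p,f)(u)$ exactly when $f$ is so at $u$.

By Theorem 3.1(ii), there is a ball $B$ around $\bar u$ with $\operatorname{cl}B\subset\Omega$ and $f^{-1}(\bar y)\cap\operatorname{cl}B=\{\bar u\}$. Choose $O$ and $V$ with $\operatorname{gph}F\cap(O\times V)\subset(p,f)(B)$, and put $U:=B\cap f^{-1}(V)$.

As $V$ shrinks to $\bar y$, the set $U$ shrinks to $\bar u$. We may therefore assume that $(U,V)$ is proper, that $p(U)\subset O$, and that

$$\bar{\mathbb B}(u,\tau\operatorname{diam}V)\subset B\qquad(u\in U).$$

Then $p$ maps $U\cap f^{-1}(y)$ bijectively onto $S(y)$ for each $y\in V$. By Theorem 3.1(ii) and compactness, these sets have bounded cardinality.

Assertions (i) and (ii) now follow from Theorem 3.2 and Remark 3.1. Here we shrink $V$ once more to discard the graphs that miss $\bar y$, adjusting $m_0$ accordingly, and we use that $\#S$ is locally constant on $V_0$. Assertion (iii) is Theorem 3.1(iii), with $\lambda$ equal to $\tau$ times a Lipschitz constant of $p$. Assertion (iv) is Theorem 4.2. □

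In particular, one-sided information can force two-sided regularity.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, the following hold.*

*(i) If the critical values of $F|_O$ in $V$ have zero $(n-1)$-dimensional Hausdorff measure, then $F$ is metrically regular at $(\bar x,\bar y)$.*

*(ii) If $\#S(y)\le1$ on a subset of $V\cap(\bar y+K)$ of positive volume, then $F$ is strongly regular at $(\bar x,\bar y)$.*

*Proof.* (i). Each $\Gamma_j\cap V$ has positive $(n-1)$-dimensional measure, so $q=0$.

(ii). The set $\bar y+K$ lies in every $\Gamma_j^+$, so $m_0+2q\le1$. Hence $q=0$, the system is metrically regular, and $\#S\le1$ on $V$. □

Regularity relative to a cone is stable under small Lipschitz perturbations [11, Theorem 4.1]. Such perturbations may destroy directional differentiability. Nevertheless, most of Theorem 5.1 survives.

**Theorem 5.2** *Under the assumptions of Theorem 5.1, there is $\ell>0$ with the following property. If $h:X\to\mathbb R^n$ is $\ell$-Lipschitz near $\bar x$, then assertions (i)–(iii) of that theorem hold for $F+h$ at $(\bar x,\bar y+h(\bar x))$, with suitable $K,O,V,\lambda$.*

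*Proof.* Keep the notation of the proof of Theorem 5.1, and choose $\rho\in(0,1)$ with $\bar{\mathbb B}(e,\rho)\subset K$. The graph of $F+h$ is parametrized by $(p,f+g)$, where $g=h\circ p$. The proof of (i)–(iii) used only that the second component is oriented. So it suffices to show that $f+g$ is oriented.

Put $\rho'=\rho/4$, and let $K'$ be the open cone generated by $\mathbb B(e,\rho')$. Then $\bar{\mathbb B}(c,\rho'|c|)\subset K$ for $c\in K'$. For small $\ell$, after shrinking $\Omega$, the map $g$ is Lipschitz on $\Omega$ with constant $\rho'/(4\tau)$.

We first show that $f+g$ is $(K',2\tau)$-covering, using the idea from [11] of aiming short of the target. Let $c\in K'$ and $\bar{\mathbb B}(u_0,2\tau|c|)\subset\Omega$, and put $y=(f+g)(u_0)+c$. We construct points $u_k$ with

$$y-(f+g)(u_k)=2^{-k}c+r_k,\qquad|r_k|\le\rho'2^{-k-1}|c|,$$

starting from $r_0=0$. The vector $c_k:=2^{-k-1}c+r_k$ lies in $K$, and $|c_k|\le2^{-k}|c|$. Choose $u_{k+1}$ with

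$$f(u_{k+1})=f(u_k)+c_k,\qquad|u_{k+1}-u_k|\le\tau2^{-k}|c|.$$

Then $r_{k+1}=g(u_k)-g(u_{k+1})$ satisfies the required bound. The sequence converges to a solution of $(f+g)(u)=y$ in $\bar{\mathbb B}(u_0,2\tau|c|)$.

Extend $g$ to $\mathbb R^n$ with the same Lipschitz constant, by Kirszbraun's theorem, and let $g_j$ be its mollifications. The argument above applies to each $f+g_j$. These maps are directionally differentiable, so they are $(K',2\tau)$-oriented by Theorem 4.1.

Now $Dg_j\to Dg$ boundedly almost everywhere. By Lemma 2.1, $Df+Dg$ is almost everywhere admissible for $(K',2\tau)$. The map $A\mapsto\operatorname{sgn}(\det A)\operatorname{adj}A$ is continuous at invertible matrices. By dominated convergence, the inequalities $\mu_c\ge0$, $c\in K'$, pass to $f+g$. □

**Remark 5.1** Let $F=h+N_D$, with $h$ of class $C^1$ and $D$ a convex polyhedron. Dontchev and Rockafellar [5] proved that metric regularity then implies strong regularity. In this case the count in Theorem 5.1(i) is exact at every $y\in V$ outside the graphs $\Gamma_j$.

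**Remark 5.2** Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz, everywhere differentiable and monotone on no interval [15]. Its local minima are dense. It shows that three of our hypotheses are essential.

- *Regularity relative to a cone.* The map $\phi$ is a square system all of whose points are critical.
- *The thickening $C(\delta)$.* The map $(x_1,x_2)\mapsto(\phi(x_1),x_2)$ covers the vertical line at rate one, yet all its points are critical.
- *Equality of dimensions.* The map $(x_1,x_2)\mapsto\phi(x_1)+|x_2|$ is regular relative to $\mathbb R_+$, yet its critical values contain an interval.

Beyond Theorem 5.2, we do not address the removal of directional differentiability from Theorem 4.1. For $K=\mathbb R^n$, that leads to the question of discreteness of Lipschitz quotient maps raised in [3].

## References

1. A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov. Directional regularity and metric regularity. *SIAM J. Optim.*, 18:810–833, 2007.
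2. A. V. Arutyunov and A. F. Izmailov. Directional stability theorem and directional metric regularity. *Math. Oper. Res.*, 31:526–543, 2006.
3. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9:1092–1127, 1999.
4. A. V. Černavskii. Finite-to-one open mappings of manifolds. *Mat. Sb.*, 65:357–369, 1964. Addendum, 66:471–472, 1965.
5. A. L. Dontchev and R. T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.*, 6:1087–1105, 1996.
6. A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, 2nd edition, 2014.
7. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
8. I. Fonseca and W. Gangbo. *Degree Theory in Analysis and Applications*. Oxford University Press, 1995.
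9. P. Fusek. Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$-functions. *Optimization*, 49:425–446, 2001.
10. J. Heinonen, T. Kilpeläinen, and O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press, 1993.
11. V. N. Huynh, H. T. Nguyen, and M. Théra. Metric regularity relative to a cone. *Vietnam J. Math.*, 47, 2019.
12. V. N. Huynh and M. Théra. Directional metric regularity of multifunctions. *Math. Oper. Res.*, 40:969–991, 2015.
13. A. D. Ioffe. Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems. *Proc. Amer. Math. Soc.*, 136:3111–3119, 2008.
14. A. D. Ioffe. On regularity concepts in variational analysis. *J. Fixed Point Theory Appl.*, 8:339–363, 2010.
15. Y. Katznelson and K. Stromberg. Everywhere differentiable, nowhere monotone, functions. *Amer. Math. Monthly*, 81:349–354, 1974.
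16. R. Luisto. A characterization of BLD-mappings between metric spaces. arXiv:1509.01832.
17. O. Martio and J. Väisälä. Elliptic equations and maps of bounded length distortion. *Math. Ann.*, 282:423–443, 1988.
18. Yu. G. Reshetnyak. *Space Mappings with Bounded Distortion*. American Mathematical Society, 1989.
19. S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17:691–714, 1992.
20. R. T. Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2:167–184, 1985.
21. S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
22. J. Väisälä. Discrete open mappings on manifolds. *Ann. Acad. Sci. Fenn. Ser. A I*, 392, 1966.
23. L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, 29:340–348, 1979.
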